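# Volume-law entanglement in open quantum Hopfield networks at extensive load

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the open quantum Hopfield network with exponential operator-valued rates and a transverse field. Its $N$ spins store $p\sim\alpha N$ random patterns through Hebb's rule, without self-coupling. Fix any load $\alpha>0$, any nonzero field and any fraction $\nu\in(0,1/2)$. We prove that at sufficiently low temperature, with probability tending to one over the patterns, the unique stationary state obeys a volume law. Across every cut with at least $\nu N$ spins on each side, its logarithmic negativity, relative entropy of entanglement, squashed entanglement, entanglement cost and quantum discord are all of order $N$. The same holds for exponentially weighted time averages of the evolution from any initial state, once the averaging time exceeds an $N$-independent value. At small load, this entanglement coexists with pattern retrieval for exponentially long times. The proof works directly with the finite-size generator and does not require solving for the stationary state.

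## 1. Introduction

The Hopfield network [1] is the basic model of an associative memory. Rotondo et al. [2] turned it into an open quantum system by writing its thermal spin flips as jump operators and adding a transverse field. The flip rates then become functions of collective operators. For finitely many patterns the mean-field equations of such generators are exact [3], so the macroscopic behaviour can be reproduced by uncorrelated spins. This raises the question of whether the network carries any substantial quantum correlations.

Fiorelli [4] addressed this question through quantum fluctuation operators. For one stored pattern, that work reports no collective entanglement and only very weak discord, and it suggests adding a two-body Hamiltonian to obtain stronger correlations. The analysis is restricted to vanishing load. Associative memories, however, are mainly of interest when the number of patterns $p$ is proportional to $N$. There is then no reduction to a few large spins, and the transverse field breaks detailed balance. This regime has been studied through mean-field capacity calculations [5] and simulations of small networks [6]. To our knowledge, there is no theorem on its quantum correlations.

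We show that at extensive load the network is extensively entangled, with no added interaction. Take the exponential rates of Ref. [4] and Hebbian couplings with zero diagonal, and let $p/N\to\alpha>0$. For every field $\Omega\neq0$, every $\nu\in(0,1/2)$ and every inverse temperature $\beta\ge\beta_0(\alpha,\Omega,\nu)$, with probability tending to one, the stationary state satisfies
$$
E(A:B)\ \ge\ c_\beta N\qquad\text{for all bipartitions with } |A|,|B|\ge\nu N .
$$
Here $c_\beta>0$, and $E$ is any of the five quantities named in the abstract (Theorem 2). The load may be arbitrarily large, far beyond the retrieval regime. Neither the field nor the growth of $p$ can be dropped: the stationary state is separable at $\Omega=0$, and for bounded $p$ all five quantities are $O(\ln N)$.

Stationary entanglement of a few collective modes is known in infinite-range dissipative Ising models [7, 8], and entanglement has been studied numerically in a cavity spin glass [9]. Extensive stationary entanglement has been found for free fermions carrying a current [10]. For kinetically constrained superradiance it has been shown analytically in particular dark states, and numerically in the stationary mixed state [11]. Memories designed to store entangled patterns have also been proposed [12]. In our setting the patterns are classical, the Hamiltonian acts on single spins, and the stationary state is unique and has full rank.

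The paper is organized as follows. Section 2 defines the model and the properties of the couplings that we use. Section 3 bounds the flip rates at low temperature. Section 4 constructs an entanglement witness and converts it into a test with exponentially small error (Theorem 1). Section 5 applies this to Hebbian networks. The supporting lemmas are proved in Appendix A, and the statements about random patterns in Appendix B.

## 2. Model for the open quantum Hopfield network

### 2.1. Dynamical generator

Let $X_k,Y_k,Z_k$ be the Pauli operators of spin $k$, and let $S_k=(X_k+iY_k)/2$. We identify a function of $\sigma\in\{\pm1\}^N$ with the corresponding diagonal operator in the basis $|\sigma\rangle$. The configuration $\sigma^k$ is $\sigma$ with spin $k$ flipped, and $\nabla_kf(\sigma)=f(\sigma^k)-f(\sigma)$. Norms without a subscript are Euclidean or operator norms.

Given a real symmetric matrix $w$ with zero diagonal, define
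$$
h_k=\sum_lw_{kl}\sigma_l,\qquad \mathcal E=-\frac12\sum_k\sigma_kh_k,\qquad \gamma_k=e^{\beta h_k},\qquad r_k=e^{-\beta\sigma_kh_k},\qquad R=\sum_kr_k .
$$
The field $h_k$ does not depend on $\sigma_k$, so $r_k(\sigma^k)=1/r_k(\sigma)$. The jump operators are
$$
J_k^+=\tfrac1{\sqrt2}S_ke^{\beta h_k/2},\qquad J_k^-=\tfrac1{\sqrt2}S_k^\dagger e^{-\beta h_k/2}.
$$
Spin $k$ thus flips at rate $r_k/2$, and observables evolve with
$$
\mathcal L[O]=i\Omega\sum_k[X_k,O]+\mathcal J[O]-\frac14\{R,O\},\qquad \mathcal J[O]=\sum_{k,\pm}J_k^{\pm\dagger}OJ_k^\pm . \tag{1}
$$
As in Ref. [2], we omit the self-coupling. Keeping it, as in Ref. [4], multiplies every jump operator by $e^{-\beta p/2N}$. That convention gives the same model, with field $\Omega e^{-\beta p/N}$ and a rescaled time.

The stationary state $\rho_\infty$ is unique and has full rank. Indeed $4J_k^+J_k^-=1+Z_k$, so the jump operators generate all diagonal operators, and hence the full matrix algebra. The support of a stationary state is invariant under them, so it is the whole space. If there were two stationary states, the line through them would contain a singular one.

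To include metastable memories, we also consider the averages
$$
\rho_T=\frac1T\int_0^\infty e^{-t/T}e^{t\mathcal L^*}[\rho_{\rm in}]\,dt
$$
from an arbitrary initial state $\rho_{\rm in}$. For all $T\in(0,\infty]$,
$$
\mathcal L^*[\rho_T]=(\rho_T-\rho_{\rm in})/T. \tag{2}
$$

### 2.2. Couplings

Fix $\alpha>0$ and $\nu\in(0,1/2)$. Let $U$ be the matrix with all entries $1/N$, and let $w\circ w$ have entries $w_{kl}^2$.

**Assumption 1.** *For fixed constants $C_0,\varepsilon>0$ and a fixed sequence $\kappa_N\to0$:*

1. *$\max|w_{kl}|\le N^{-1/2}\ln N$ and $\|w\circ w-\alpha U\|\le\kappa_N$.*
2. *Every principal submatrix of $w$ of size $sN$ has norm at most $C_0\sqrt{s\ln(e/s)}$. In particular $\|w\|\le C_0$.*
3. *For every $\sigma$, any interval of length $\varepsilon$ contains at most $\nu N/100$ of the numbers $\sigma_kh_k(\sigma)$.*

Hebb's rule sets $w_{kl}=N^{-1}\sum_{\mu=1}^p\xi_k^\mu\xi_l^\mu$ for $k\ne l$, where the $\xi_k^\mu$ are independent uniform signs.

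**Lemma 1.** *If $p/N\to\alpha$, there are $C_0=C_0(\alpha)$, $\varepsilon=\varepsilon(\alpha,\nu)$ and $\kappa_N\to0$ for which the Hebbian matrix satisfies Assumption 1 with probability tending to one. For $\alpha\le1$, $C_0$ can be taken to be an absolute constant.*

In Sections 3 and 4 and Appendix A, $w$ is any matrix satisfying Assumption 1, and $\rho=\rho_T$ with $T\in[\beta^2,\infty]$. Positive constants $C,c$ depend only on $\alpha,\nu,\Omega,C_0,\varepsilon$, while $C_\beta,c_\beta$ may also depend on $\beta$. We first fix $\beta$ large and then take $N$ large. The symbol $o(1)$ refers to $N\to\infty$, uniformly in $w$, $\sigma$, the state and the bipartition.

## 3. Dynamics at macroscopic scale

The rates $r_k$ are not bounded uniformly in $N$. We first show that their mean is small at low temperature.

**Lemma 2.** *For large $\beta$ and $N$, $\ \operatorname{Tr}\rho R\le CN(\ln\beta/\beta)^{2/3}$.*

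The proof combines an entropy balance of Schnakenberg type [13] with a bound on the spins that can fluctuate in a weak field. The latter is in the spirit of marginal-stability arguments for glasses [14].

We also need the second moment $\|r\|^2=\sum_kr_k^2$, which could be dominated by rare avalanches. We remove these by discarding the quantum trajectory with a small probability at each jump, using a tilted generator as in Ref. [15]. Set
$$
\theta=\beta^{21/10},\qquad\lambda=\beta^{3/2},\qquad Q=\beta^{9/10}N,\qquad\tilde{\mathcal L}=\mathcal L-\frac\theta N\mathcal J,
$$
$$
\tau_0=\rho,\qquad \tau_n=\lambda\int_0^\infty e^{-(\lambda+1)t}e^{t\tilde{\mathcal L}^*}[\tau_{n-1}]\,dt\qquad(n=1,2).
$$
For every operator $O$ we then have
$$
\operatorname{Tr}\tau_n\tilde{\mathcal L}[O]=(\lambda+1)\operatorname{Tr}\tau_nO-\lambda\operatorname{Tr}\tau_{n-1}O. \tag{3}
$$

**Lemma 3.** *For large $\beta$ and $N$,*
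$$
0\le\tau_2\le\tau_1\le\rho,\qquad\operatorname{Tr}\tau_2\ge\tfrac12,\qquad\operatorname{Tr}\tau_1\|r\|^2\le Q .
$$

The operator inequality $\tau_2\le\rho$ will let us return to the true state at the end.

## 4. Quantum correlations at extensive load

### 4.1. Pair coherences

The following heuristic explains the mechanism and is not used in the proofs. A spin in a strong field $h_i>0$ acquires a flipped component of amplitude about $-4i\Omega/\gamma_i$. For two such spins, the doubly flipped amplitude is the product of the single amplitudes times $e^{2\beta w_{ij}}$. Its connected part is therefore of order $\beta\Omega^2w_{ij}/\gamma_i\gamma_j$, whereas incoherent excitations have probability of order $\gamma_i^{-2}$. At extensive load, $w$ has order $N$ singular values of order one. For large $\beta$, the coherent term should then dominate in order $N$ collective modes.

Fix a bipartition with $|A|,|B|\ge\nu N$. We select two groups of spins with well-separated fields. Call the integer nearest to $h_k/\varepsilon$ the level of spin $k$. Since $\|h\|\le C_0\sqrt N$, there is a constant $M$ such that at most $\nu N/4$ spins have absolute level above $M$. By Assumption 1(3), each absolute level contains at most $\nu N/50$ spins.

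Hence, for each $\sigma$, there are levels $m,n$ with
$$
3\le|m|,|n|\le M,\qquad \big||m|-|n|\big|\ge5,
$$
which contain at least $\nu N/4M$ spins of $A$ and of $B$, respectively. By the pigeonhole principle, a single pair $(m,n)$ works on a set of configurations of $\tau_2$-weight at least $1/8M^2$.

Conjugation by $\prod_{i\in A}X_i$ changes the sign of the couplings between $A$ and $B$ and of the fields in $A$. It preserves the form (1), Assumption 1 and the conclusion of Theorem 1 below. The same holds for $B$. Exchanging $A$ and $B$ if necessary, we may therefore assume that
$$
x_A:=m\varepsilon\ge3\varepsilon,\qquad x_B:=n\varepsilon\ge x_A+5\varepsilon .
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-\varepsilon,\varepsilon]$ and equal to one on $[-\varepsilon/2,\varepsilon/2]$. Put $\chi_A(x)=\chi(x-x_A)$ and $\chi_B(x)=\chi(x-x_B)$. From now on the site index $i$ runs over $A$ and $j$ over $B$. Define
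$$
F(x)=\chi_A(x)e^{\beta x},\quad G=\chi_B,\quad F_i=F(h_i),\quad G_j=G(h_j),\quad\bar G=\frac1N\sum_jG_j .
$$
Our choice of levels gives
$$
\operatorname{Tr}\tau_2\,\bar G\sum_i\chi_A(h_i)\ge cN. \tag{4}
$$
Finally, introduce two $A\times B$ matrices and a pair operator:
$$
K_{ij}=w_{ij}+\frac{2\alpha\beta}N,\qquad\hat K_{ij}=K_{ij}e^{-2\beta w_{ij}},\qquad
\mathcal C=\sum_{ij}\hat K_{ij}(\gamma_i+\gamma_j)F_iG_jS_iS_j .
$$
Expanding the exponential,
$$
\hat K_{ij}=w_{ij}-2\beta(w_{ij}^2-\alpha/N)+O\big(C_\beta(|w_{ij}|^3+|w_{ij}|/N)\big).
$$
Assumption 1 and the Schur test therefore give $\|\hat K\|\le C_0+o(1)$.

**Proposition 1.** *For large $\beta$ and $N$,*
$$
\Big|\operatorname{Tr}\tau_2\,\mathcal C+32\alpha\beta\Omega^2\operatorname{Tr}\tau_2\,\bar G\sum_i\chi_A(h_i)\Big|\le CQ .
$$

### 4.2. From a witness to an exponentially reliable test

Violating a witness of norm $O(N)$ by an amount of order $N$ directly gives only a constant lower bound on the negativity. A volume law needs a concentration estimate. McDiarmid's inequality has been used for entanglement detection against product states [16]. Here we need a version valid for arbitrary entangled inputs. Its proof uses a telescoping argument from the theory of the quantum Wasserstein distance [17].

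**Lemma 4.** *Let $\{M_x\}$ be a one-spin measurement (POVM) with finitely many outcomes, and let $M_{\mathbf x}=\bigotimes_kM_{x_k}$. Suppose that the real function $f(\mathbf x)$ changes by at most $L$ when one outcome is changed, and that $\sum_{\mathbf x}f(\mathbf x)M_{\mathbf x}\ge0$. Then, for $\delta>0$,*
$$
\sum_{\mathbf x:\,f(\mathbf x)\le-\delta N}M_{\mathbf x}\ \le\ e^{-\delta^2N/3L^2}.
$$

We write $\top_A$ for partial transposition on $A$.

**Theorem 1.** *Let $\Omega\ne0$ and let $w$ satisfy Assumption 1. There is $\beta_0$ such that, for each $\beta\ge\beta_0$, the following holds with some $c_\beta>0$ for all large $N$. For every $\rho_{\rm in}$, every $T\in[\beta^2,\infty]$ and every bipartition with $|A|,|B|\ge\nu N$, there is a test $0\le\Pi\le1$ with*
$$
\operatorname{Tr}\rho_T\Pi\ge c_\beta,\qquad 0\le\Pi^{\top_A}\le e^{-c_\beta N}.
$$
*The test measures each spin separately and processes the outcomes classically.*

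*Proof.* **Step 1: the witness.** Put $g_i=\chi_A(h_i)\gamma_i$ and $g_j=\chi_B(h_j)\gamma_j$, and define
$$
W=D+\mathcal C+\mathcal C^\dagger,\qquad D=2\|\hat K\|\sum_kg_k^2\,1(\sigma_k=-1).
$$
Since $D\le C\|r\|^2$, Lemma 3, Proposition 1 and (4) give, for large $\beta$,
$$
\operatorname{Tr}\tau_2W\le(C\beta^{9/10}-c\beta)N\le-N. \tag{5}
$$

If $\sigma_i=\sigma_j=1$, partial transposition sends $|\sigma\rangle\langle\sigma^{ij}|$ to $|\sigma^i\rangle\langle\sigma^j|$. Consequently
$$
W^{\top_A}=\sum_\sigma\sum_{k,l}H_{kl}(\sigma)\,g_k(\sigma)g_l(\sigma)\,|\sigma^k\rangle\langle\sigma^l|,
$$
where $k,l$ run over the sites with $\sigma_k=1$ and $g_k(\sigma)\ne0$. The symmetric matrix $H(\sigma)$ has diagonal blocks $2\|\hat K\|\,\mathbb 1$ and off-diagonal block $\hat K_{ij}(1+\gamma_i/\gamma_j)$. On these sites $\max_i\gamma_i\le\min_j\gamma_j$, so the off-diagonal block has norm at most $2\|\hat K\|$. Hence
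$$
W^{\top_A}\ge0, \tag{6}
$$
and $W$ is a witness for the Peres criterion [18].

**Step 2: stability under weak noise.** Let $\mathcal R_k[O]=\mathbb 1_k\otimes\langle+|O|+\rangle_k$, where $Z|\pm\rangle=\pm|\pm\rangle$. Put $\mathcal G=\sum_k(\mathcal R_k-\mathrm{id})$ and
$$
\Phi=e^{t\mathcal G}=\prod_k\big((1-s)\,\mathrm{id}+s\mathcal R_k\big),\qquad s=1-e^{-t}.
$$
The map $\Phi$ is unital and completely positive, and it commutes with $\top_A$. In Appendix A.4 we verify that
$$
\|\mathcal G[W]\|\le C_\beta N. \tag{7}
$$
We can thus fix $t>0$, independently of $N$, so that $\|\Phi[W]-W\|\le N/2$. Then
$$
\operatorname{Tr}\tau_2\Phi[W]\le-N/2,\qquad\Phi[W]^{\top_A}\ge0. \tag{8}
$$

**Step 3: the measurement.** Use the one-spin measurement with six outcomes $x=(\sigma,b)$ given by
$$
M_{(\pm1,0)}=(1-s)|\pm\rangle\langle\pm|,\qquad
M_{(1,b)}=\frac s4\big(1+X\operatorname{Re}b+Y\operatorname{Im}b\big),\quad b\in\{\pm1,\pm i\}.
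$$
For a function $\varphi$ of one spin,
$$
\sum_x\varphi(\sigma)M_x=\Phi[\varphi],\qquad \sum_x\varphi(\sigma)\,b\,M_x=\frac s{1-s}\Phi[\varphi S].
$$
By linearity, $\sum_{\mathbf x}\hat W(\mathbf x)M_{\mathbf x}=\Phi[W]$ for the classical estimator
$$
\hat W(\mathbf x)=D(\sigma)+2\Big(\frac{1-s}s\Big)^2\operatorname{Re}\sum_{ij}\hat K_{ij}\,[(\gamma_i+\gamma_j)F_iG_j](\sigma)\,b_ib_j .
$$

Changing $d$ outcomes changes $h$ by at most $2C_0\sqrt d$ in norm. For smooth compactly supported $\varphi$, the vector $(\varphi(h_k)b_k)_k$ thus has norm $O(\sqrt N)$ and changes by $O(\sqrt d)$. The same holds with $b_k$ replaced by $1(\sigma_k=-1)$. It follows that
$$
|\hat W|\le C_\beta N,\qquad|\hat W(\mathbf x)-\hat W(\mathbf x')|\le C_\beta\sqrt{N\,d(\mathbf x,\mathbf x')}, \tag{9}
$$
where $d$ is the Hamming distance.

Define
$$
\Pi=\sum_{\mathbf x:\,\hat W(\mathbf x)\le-N/4}M_{\mathbf x}.
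$$
By (8) and (9), $-N/2\ge-N/4-C_\beta N\operatorname{Tr}\tau_2\Pi$. Since $\rho\ge\tau_2$, we obtain $\operatorname{Tr}\rho\Pi\ge1/4C_\beta$.

**Step 4: the partial transpose.** Transposition maps $M_{(\sigma,b)}$ to $M_{(\sigma,\bar b)}$. Let $\hat V$ be $\hat W$ with every $b_i$, $i\in A$, conjugated. Then $\hat V$ obeys (9), and
$$
\Pi^{\top_A}=\sum_{\hat V\le-N/4}M_{\mathbf x},\qquad\sum_{\mathbf x}\hat V(\mathbf x)M_{\mathbf x}=\Phi[W]^{\top_A}\ge0 .
$$
Take $L=2C_\beta^2$ and $f(\mathbf x)=\max_{\mathbf x'}[\hat V(\mathbf x')-L\,d(\mathbf x,\mathbf x')]$. This function is $L$-Lipschitz, and (9) gives $\hat V\le f\le\hat V+N/8$. Lemma 4 with $\delta=1/8$ yields $\Pi^{\top_A}\le e^{-N/192L^2}$. ∎

## 5. Application to Hebbian networks

### 5.1. Entanglement and discord

**Theorem 2.** *Let $w$ be the Hebbian matrix with $p/N\to\alpha>0$. Let $\Omega\ne0$ and $\nu\in(0,1/2)$. For every $\beta\ge\beta_0(\alpha,\Omega,\nu)$ there is $c_\beta>0$ such that the following holds with probability tending to one.*

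*For every bipartition with $|A|,|B|\ge\nu N$, the logarithmic negativity, relative entropy of entanglement, squashed entanglement, entanglement cost and one-way quantum discord of the stationary state of (1) are at least $c_\beta N$. The same holds for $\rho_T$, for all $T\ge\beta^2$ and all initial states.*

All five quantities are $O(N)$ for any state, so the order is optimal.

*Proof.* By Lemma 1 we may apply Theorem 1. First,
$$
c_\beta\le\operatorname{Tr}\rho^{\top_A}\Pi^{\top_A}\le\|\rho^{\top_A}\|_1e^{-c_\beta N},
$$
which bounds the logarithmic negativity $\ln\|\rho^{\top_A}\|_1$.

Every separable state $\tau$ has $\tau^{\top_A}\ge0$, so $\operatorname{Tr}\tau\Pi\le e^{-c_\beta N}$. The outcome distributions of the test in $\rho$ and in $\tau$ therefore have relative entropy at least $\Delta=c_\beta^2N-\ln2$. By data processing, the relative entropy of entanglement is at least $\Delta$.

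Squashed entanglement is at least half the relative entropy to the separable states under one-way LOCC measurements [19]. It is thus at least $\Delta/2$. It is also a lower bound for the entanglement cost [20].

Discord is the least loss of mutual information under a measurement $\mathcal M$ of one side. We bound it through recoverability, as in Ref. [21]. Apply the strengthened data-processing inequality of Ref. [22] to $\rho$ and $\rho_A\otimes\rho_B$. It bounds this loss from below by the measured relative entropy between $\rho$ and $\mathcal R\mathcal M[\rho]$, where $\mathcal R$ is a recovery channel acting on the measured side only. The state $\mathcal R\mathcal M[\rho]$ is separable, so the loss is at least $\Delta$.

Decreasing $c_\beta$ completes the proof. ∎

Two cases serve for comparison. At $\Omega=0$ the stationary state is the diagonal Gibbs state, which is separable. For fixed $p$, uniqueness makes the stationary state invariant under permutations within each of the $2^p$ large spins of Ref. [4]. Its canonical purification then lies in a product of symmetric subspaces and has Schmidt rank at most $(N+1)^{3\cdot2^p}$ across any cut. All five quantities are therefore $O(\ln N)$.

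### 5.2. Coexistence with retrieval

The classical energy barriers around the patterns [23] also confine the quantum dynamics.

**Proposition 2.** *There are absolute constants $\alpha_0>0$ and $d_0\in(0,1/10]$ with the following property. Let $p/N\to\alpha\in(0,\alpha_0]$ and $\beta\ge\beta_1(\Omega)$. With probability tending to one, for every $\mu$ and every initial state supported within Hamming distance $d_0N/10$ of $\xi^\mu$, the probability of finding distance at least $d_0N$ at time $t$ is at most $(1+CNt)e^{-d_0N}$.*

Take such an initial state, with $\Omega\ne0$, $\beta$ large and $\beta^2\le T\le e^{d_0N/2}$. Then $\rho_T$ has overlap at least $4/5$ with the pattern, up to exponentially small probability. By Theorem 2, the same state obeys a volume law.

## 6. Conclusions

At extensive load and low temperature, collective operator-valued rates and a one-body drive suffice to sustain extensive entanglement in the open quantum Hopfield network. The weak correlations found with finitely many patterns therefore do not describe a fully loaded network.

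The constants $\beta_0$ and $c_\beta$ are not optimized, and the entanglement density that we certify is small. The proof uses the exponential rates of Ref. [4] and does not cover the normalized heat-bath rates of Ref. [2]. Away from stationarity, it concerns time averages rather than individual times. It remains open whether an extensive amount of entanglement can be distilled, and whether the volume law disappears at high temperature.

## Appendix A. Lemmata

For a function $f$ we have $\mathcal L[f]=\sum_k(\frac12r_k-i\Omega X_k)\nabla_kf$. Let $\tau\ge0$ have diagonal $\pi(\sigma)$, and put $q_k(\sigma)=\sqrt{\pi(\sigma)\pi(\sigma^k)}$. Since $|\langle\sigma|\tau|\sigma^k\rangle|\le q_k$,
$$
\operatorname{Tr}\tau\mathcal L[f]\le\sum_{k,\sigma}\Big(\frac12\pi r_k\nabla_kf+|\Omega|\,q_k|\nabla_kf|\Big) \tag{10}
$$
for real $f$. In A.1 and A.2, unlabelled sums run over sites and configurations.

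### A.1. Proof of Lemma 2

Let $\pi$ be the diagonal of $\rho$, and let $a=\operatorname{Tr}\rho R$.

**Entropy balance.** If $\pi(\sigma)=0$, the corresponding diagonal element of (2) gives $\sum_k\pi(\sigma^k)r_k(\sigma^k)\le0$. Then $\pi$ would vanish on all neighbours, and hence everywhere. So $\pi>0$.

Take $f=\ln\pi+\beta\mathcal E$ and write $\pi r_k=q_ke^{y_k}$. Then $y_k(\sigma^k)=-y_k(\sigma)$ and $\nabla_kf=-2y_k$. We have $\operatorname{Tr}\rho\ln\pi\ge-N\ln2$, $\ln\pi\le0$ and $|\mathcal E|\le C_0N/2$. Hence (2) gives
$$
\operatorname{Tr}\rho\mathcal L[f]\ge-N(\ln2+\beta C_0)/T\ge-CN/\beta .
$$
Using (10) and symmetrizing under $\sigma\leftrightarrow\sigma^k$,
$$
\sum q_k(y_k\sinh y_k-2|\Omega||y_k|)\le CN/\beta .
$$
Since $\cosh y\le y\sinh y-2|\Omega||y|+C$, we conclude that
$$
a=\sum q_k\cosh y_k\le C\sum q_k+CN/\beta. \tag{11}
$$

**Strong fields.** Let $\zeta=2\ln\beta/\beta$. Suppose $|h_k|\ge\zeta$, and let $\sigma$ be the member of $\{\sigma,\sigma^k\}$ with $r_k(\sigma)\ge\beta^2$. Then
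$$
2q_k\le r_k^{-1/2}\big(\pi(\sigma)r_k+\pi(\sigma^k)\big).
$$
These terms contribute at most $(a+N)/\beta$ to $\sum q_k$.

**Weak fields.** Define
$$
\vartheta_k=\cosh^{-2}(h_k/\zeta),\quad\bar\vartheta=\frac1N\sum_k\vartheta_k,\quad u_k=\sum_lw_{kl}\tanh(h_l/\zeta),\quad g=\frac1{\bar\vartheta+\zeta^{2/3}}.
$$
We have $\|u\|\le C_0\sqrt N$. Also $\nabla_k\bar\vartheta=o(1)$, so $g(\sigma^k)\le2g(\sigma)$. Taylor's formula and Assumption 1(1) give
$$
-\sigma_k\nabla_ku_k=\frac2\zeta\sum_lw_{kl}^2\vartheta_l+O\Big(C_\beta\sum_l|w_{kl}|^3\Big)=\frac{2\alpha}\zeta\bar\vartheta+e_k,\qquad\|e\|=o(\sqrt N).
$$

Multiply by $q_k\vartheta_kg$ and sum. The factor $q_k\vartheta_k$ is invariant under flipping spin $k$, so the Cauchy–Schwarz inequality gives
$$
\begin{aligned}
\frac{2\alpha}\zeta\sum q_k\vartheta_kg\bar\vartheta
&\le3\sum q_k\vartheta_kg|u_k|+o(N)\\
&\le3C_0\sqrt N\Big(\sum\pi(\sigma^k)\vartheta_kg^2\Big)^{1/2}+o(N)\le CN\zeta^{-1/3}.
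\end{aligned}
$$
The last step uses $\bar\vartheta g^2\le\zeta^{-2/3}$. Moreover $2q_k\le\pi(\sigma)+\pi(\sigma^k)$ and $\bar\vartheta g\le1$, so $\sum q_k\vartheta_kg\le2N$. As $g\bar\vartheta+g\zeta^{2/3}=1$, the two bounds give
$$
\sum q_k\vartheta_k\le CN\zeta^{2/3}.
$$

Finally, $\vartheta_k\ge c$ when $|h_k|\le\zeta$. Thus (11) becomes $a\le CN\zeta^{2/3}+C(a+N)/\beta$, which proves the lemma. ∎

### A.2. Proof of Lemma 3

**Ordering and trace.** For $N\ge\theta$ the semigroup $e^{t\tilde{\mathcal L}^*}$ is completely positive. By Duhamel's formula it is dominated by $e^{t\mathcal L^*}$ on positive operators. Equation (2) gives $\mathcal L^*[\rho]\le\rho$, hence $e^{-t}e^{t\mathcal L^*}[\rho]\le\rho$. Therefore $\tau_1\le\tau_0$. Applying the positive map $\tau_{n-1}\mapsto\tau_n$ to this inequality gives $\tau_2\le\tau_1$.

Taking $O=1$ in (3),
$$
(\lambda+1)\operatorname{Tr}\tau_n\ge\lambda\operatorname{Tr}\tau_{n-1}-\theta a/2N .
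$$
By Lemma 2, $\theta a/\lambda N$ is small for large $\beta$, so $\operatorname{Tr}\tau_2\ge1/2$.

**A bilinear estimate.** For all real vectors $x,y$,
$$
|x\cdot wy|\le C\frac{\sqrt{\ln\beta}}{\beta^{3/2}}\|x\|\|y\|+C\frac{(\ln\beta)^{3/2}}{\sqrt N}\big(\|x\|_1\|y\|+\|x\|\|y\|_1\big). \tag{12}
$$
To see this, use a decomposition familiar from compressed sensing [24]. Let $m_n=2^n\lceil\beta^{-3}N\rceil$. Let $x^{(0)}$ retain the $m_0$ entries of largest modulus, and let $x^{(n)}$ retain those of rank in $(m_{n-1},m_n]$. Then $\|x^{(n)}\|\le\|x\|_1/\sqrt{m_{n-1}}$ for $n\ge1$. Decompose $y$ in the same way and write
$$
x\cdot wy=x^{(0)}\cdot wy^{(0)}+\sum_{n\ge1}\big(x^{(n)}\cdot wy^{(\le n)}+x^{(<n)}\cdot wy^{(n)}\big).
$$
Each term with index $n$ involves a principal submatrix of size at most $2m_n$, whose norm is at most $C\sqrt{m_n\ln\beta/N}$. There are $O(\ln\beta)$ terms, which proves (12).

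**Second moment.** Let $\pi$ now be the diagonal of $\tau_1$, and let $Q_1=\operatorname{Tr}\tau_1\|r\|^2$. We have
$$
\nabla_lR=r_l^{-1}-r_l+z_l,\qquad z_l=\sum_kr_k\big(e^{2\beta\sigma_k\sigma_lw_{kl}}-1\big),
$$
and $z_l$ changes sign when spin $l$ is flipped. From $2q_l\le(\pi r_l)(\sigma)+(\pi r_l)(\sigma^l)$ we get $\sum q_l|z_l|\le\sum\pi r_l|z_l|$. Also
$$
\sum q_l|r_l^{-1}-r_l|\le2\sum q_lr_l\le2\sqrt{NQ_1}.
$$
Thus (10) gives
$$
\operatorname{Tr}\tau_1\mathcal L[R]\le\frac{N-Q_1}2+2|\Omega|\sqrt{NQ_1}+\Big(\frac12+|\Omega|\Big)\sum\pi r_l|z_l| .
$$

Write $\sigma r$ for the vector $(\sigma_kr_k)_k$. Then $|z_l|\le2\beta|(w\,\sigma r)_l|+C\beta^2((w\circ w)r)_l$. By (12) and Assumption 1(1), for every $\sigma$,
$$
\Big(\frac12+|\Omega|\Big)\sum_lr_l|z_l|\le\frac18\|r\|^2+C\beta^2(\ln\beta)^3\frac{R^2}N .
$$
On the other hand, $R(\sigma^l)\ge(R-r_l)/2$ for large $N$, so
$$
\frac\theta N\mathcal J[R]=\frac\theta{2N}\sum_lr_lR(\sigma^l)\ge\frac\theta{4N}\big(R^2-\|r\|^2\big).
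$$
For large $\beta$ this absorbs the term in $R^2$, and we obtain $\operatorname{Tr}\tau_1\tilde{\mathcal L}[R]\le CN-Q_1/4$. By (3), the left side is at least $-\lambda a$. Hence
$$
Q_1\le CN+4\lambda a\le C\beta^{5/6}(\ln\beta)^{2/3}N\le Q.\qquad ∎
$$

### A.3. Proof of Proposition 1

**Elementary bounds.** Let $\tau\ge0$ have trace at most one, and write $\langle O\rangle=\operatorname{Tr}\tau O$. For a family of operators $u=(u_a)$ put $\|u\|_\tau^2=\sum_a\langle u_au_a^\dagger\rangle$. For any scalar matrix $K'$, the Cauchy–Schwarz inequality gives
$$
\Big|\sum_{ab}K'_{ab}\langle u_av_b\rangle\Big|\le\|K'\|\,\|u\|_\tau\|v^\dagger\|_\tau. \tag{13}
$$
If $u_a=\sum_kc_kd_{ak}$, with operators $c_k$ and real functions $d_{ak}$, then
$$
\|u\|_\tau\le\max_\sigma\|d(\sigma)\|\;\|c\|_\tau, \tag{14}
$$
because $(u_a^\dagger\psi)(\sigma)=\sum_kd_{ak}(\sigma)(c_k^\dagger\psi)(\sigma)$ for every vector $\psi$.

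Let $n_j=1(\sigma_j=-1,\ |h_j-x_B|\le2\varepsilon)$ and $\mathcal N_B=\sum_j\langle n_j\rangle$. Call an operator $z$ *localized at $j$* if $z=z\,1(|h_j-x_B|\le3\varepsilon/2)$. Since a flip changes each field by $o(1)$, such an operator satisfies $zS_iS_j=zS_iS_jn_j$. Define $n_i$, $\mathcal N_A$ and localization at $i$ in the same way, with $x_A$.

**Lemma 5.** *Let $z_{ij}$ and $v_j$ be localized at $j$, and let the $u_i$ be arbitrary. Let $\varphi$ and $\phi$ be smooth, with supports within distance $\varepsilon$ of $x_A$ and $x_B$, respectively. Then*
$$
\begin{aligned}
&\text{(a)}&\Big|\sum_{ij}K'_{ij}\langle z_{ij}S_iS_j\rangle\Big|&\le\max_j\Big(\sum_i|K'_{ij}|^2\Big)^{1/2}\|z\|_\tau\,\mathcal N_B^{1/2},\\
&\text{(b)}&\Big|\sum_{ij}K'_{ij}\langle u_i\phi(h_j)S_iS_j\rangle\Big|&\le C\|K'\|\,\|\phi\|_{C^1}\|u\|_\tau\,\mathcal N_B^{1/2},\\
&\text{(c)}&\Big|\sum_{ij}K'_{ij}\langle v_j\varphi(h_i)S_iS_j\rangle\Big|&\le C\|K'\|\,\|v\|_\tau\Big[\Big(\sum_i\langle\varphi(h_i)^2n_i\rangle\Big)^{1/2}+\|\varphi\|_{C^1}\mathcal N_B^{1/2}\Big].
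\end{aligned}
$$

*Proof.* For (a), insert $n_j$ on the right and apply Cauchy–Schwarz. For (b), write
$$
u_i\phi(h_j)S_iS_j=(u_iS_i)(\phi(h_j)S_j)+u_i\,[\phi(h_j)-\phi(h_j-2w_{ij})]\,S_iS_j .
$$
Use (13) for the first term. For the second use (a) and $\sum_jw_{ij}^2\le C_0^2$. Part (c) follows in the same way, moving $S_j$ to the left of $\varphi(h_i)$. ∎

Now take $\tau=\tau_2$ and $\Lambda=e^{\beta(x_A+2\varepsilon)}$. On the range of $n_k$ we have $r_k=\gamma_k$. Lemma 3 therefore gives
$$
\sum_i\langle F_i^2n_i\rangle\le Q,\qquad\mathcal N_A\le e^{-2\beta\varepsilon}Q,\qquad\mathcal N_B\le\Lambda^{-2}e^{-2\beta\varepsilon}Q, \tag{15}
$$
and the same bounds hold for $\tau_1$. Also $\|F\|_{C^2}\le C\beta^2\Lambda$ and $\|K\|\le C\beta$.

Call a quantity *negligible* if its modulus is at most $C\beta^Ce^{-\beta\varepsilon}N$. By (15), the expressions (a) and (b) with $K'=K$ are negligible whenever $\|z\|_\tau$ or $\|u\|_\tau$ is at most $C\beta^C\Lambda\sqrt N$ and $\|\phi\|_{C^1}\le C\beta^C$.

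**Action of the generator.** Let $I=\{i\}$ or $I=\{i,j\}$. Put $S_I=\prod_{l\in I}S_l$, $x_k=\beta\sigma_k\sum_{l\in I}w_{lk}$ and $\eta=1-\theta/N$. For any function $f$,
$$
\begin{aligned}
\tilde{\mathcal L}[fS_I]={}&-i\Omega f\sum_{l\in I}Z_lS_{I\setminus l}-\frac14\sum_{l\in I}\big(\gamma_le^{-2x_l}+\gamma_l^{-1}\big)fS_I\\
&+\Big\{-i\Omega\sum_kX_k\nabla_kf+\frac12\sum_{k\notin I}r_k\Big[\eta e^{x_k}f(\sigma^k)-\frac{1+e^{2x_k}}2f\Big]\Big\}S_I .
\end{aligned} \tag{16}
$$
To check this, write $fS_I=\sum f(\sigma)|\sigma\rangle\langle\sigma^I|$, summed over $\sigma$ equal to $1$ on $I$. The Hamiltonian terms follow from $[X,S]=-Z$. For $k\notin I$ we have $r_k(\sigma^I)=r_k(\sigma)e^{2x_k}$. For $k\in I$ the jump term vanishes, and the anticommutator gives the second sum.

**The two-spin equation.** Apply (3) with $n=2$ to
$$
O=\sum_{ij}K_{ij}F_iG_jS_iS_j .
$$
By Lemma 5(b), for both $\tau_1$ and $\tau_2$, the right side is negligible. We now evaluate the left side using (16).

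*The braces.* First extend the last sum to $k=i,j$. On the range of $S_iS_j$, the added coefficient is localized at $j$ and bounded by $C\beta^C\Lambda(|w_{ij}|+1/N)$. Its contribution is negligible by (a).

Next, set $\varphi=F$ for $l\in A$ and $\varphi=G$ for $l\in B$, and define
$$
\begin{aligned}
c_k^{(1)}&=-i\Omega X_k,&d_{lk}^{(1)}&=\varphi(h_l-2\sigma_kw_{lk})-\varphi(h_l),\\
c_k^{(2)}&=\eta r_k/2,&d_{lk}^{(2)}&=e^{\beta\sigma_kw_{lk}}\varphi(h_l-2\sigma_kw_{lk})-\varphi(h_l),\\
c_k^{(3)}&=-r_k/4,&d_{lk}^{(3)}&=(e^{2\beta\sigma_kw_{lk}}-1)\,\varphi(h_l).
\end{aligned}
$$
The extended braces equal
$$
\Big(u_i-\frac{\theta R}{2N}F_i\Big)G_j+v_jF_i+z_{ij}, \tag{17}
$$
where
$$
u_i=\sum_{s,k}c_k^{(s)}d_{ik}^{(s)},\qquad v_j=\sum_{s,k}c_k^{(s)}d_{jk}^{(s)},\qquad z_{ij}=\sum_{s,k}c_k^{(s)}d_{ik}^{(s)}d_{jk}^{(s)} .
$$

Each $d_{lk}^{(s)}$ is a function of $h_l$ times $w_{lk}\sigma_k$, plus a remainder of order $w_{lk}^2$. By $\|w\|\le C_0$ and the Schur test, the rows in $A$ form a matrix of norm at most $C\beta^2\Lambda$. The rows in $B$ form one of norm at most $C\beta^2$, and at most $C$ when $s=1$. The matrix $(d_{ik}^{(s)}d_{jk}^{(s)})_{(ij),k}$ is a submatrix of the tensor product of these two.

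We also have $\|c^{(s)}\|_\tau\le C\sqrt Q$ and $R^2\le N\|r\|^2$. By (14), (a) and (b), the first and last terms of (17) contribute negligibly.

The term $v_jF_i$ requires a cancellation. With $t=\sigma_kw_{jk}$,
$$
\tfrac12d_{jk}^{(2)}-\tfrac14d_{jk}^{(3)}=-t\,G'(h_j)+t^2\tilde G(h_j)+O(C_\beta|t|^3),\qquad\tilde G=G''-\beta G'-\tfrac14\beta^2G .
$$
The linear coefficient does not contain $\beta$. By Assumption 1(1), replacing $t^2$ by $\alpha/N$ changes this matrix by $o(1)$ in norm. The cubic remainder and the replacement of $\eta$ by $1$ also cost $o(1)$. Hence, by (14),
$$
v_j=\alpha\frac RN\tilde G(h_j)+v_j',\qquad\|v'\|_\tau\le C\sqrt Q,
$$
with $v'_j$ localized at $j$.

The first summand is negligible by (b), with $\alpha RF_i/N$ in place of $u_i$. For $v'_jF_i$, split $K$ into its two parts. The part $w_{ij}$ contributes $O(Q)$, by (c) and (15). The part $2\alpha\beta/N$ is negligible by (a): its columns have norm $O(\beta/\sqrt N)$, while the family $(v'_jF_i)$ has norm at most $C\Lambda\sqrt{NQ}$.

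The braces thus contribute $O(Q)$ in total.

*The damping terms.* The terms with $\gamma_le^{-2x_l}$ give exactly $-\langle\mathcal C\rangle/4$. Those with $\gamma_l^{-1}$ are negligible by (b).

*The driving terms.* By (13) and (15), $\sum K_{ij}\langle(F_iZ_i)(G_jS_j)\rangle$ is negligible. In the other driving term, use $G_jZ_j=G_j-2G_jn_j$. The sum $\sum K_{ij}\langle(G_jn_j)(F_iS_i)\rangle$ is negligible for the same reason, and
$$
\Big|\sum w_{ij}\langle G_jF_iS_i\rangle\Big|\le C_0\sqrt{NQ}.
$$
Only the constant part of $K$ remains. Collecting the terms,
$$
\langle\mathcal C\rangle=-8i\alpha\beta\Omega\,\Big\langle\bar G\sum_iF_iS_i\Big\rangle+O(Q). \tag{18}
$$

**The one-spin equation.** Apply (3) to $O=\sum_if_iS_i$, where $f_i=\bar G\chi_A(h_i)$. If $u_i$ is localized at $i$ and $\|u\|_\tau\le C\beta^C\sqrt N$, then
$$
\Big|\sum_i\langle u_iS_i\rangle\Big|\le\|u\|_\tau\,\mathcal N_A^{1/2}
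$$
is negligible. This covers the right side of (3) and the term with $\gamma_i^{-1}$ in (16).

It also covers the braces. They equal
$$
-\frac{\theta(R-r_i)}{2N}f_i+\sum_{s,k}c_k^{(s)}\tilde d_{ik}^{(s)},
$$
with the entries $k=i$ omitted for $s=2,3$. Forming $d^{(s)}$ with $\varphi=\chi_A$, we have
$$
\tilde d_{ik}^{(s)}=\bar G(\sigma^k)\,d_{ik}^{(s)}+\chi_A(h_i)\nabla_k\bar G\quad(s=1,2),\qquad\tilde d_{ik}^{(3)}=\bar G\,d_{ik}^{(3)} .
$$
The bound on the $B$-rows of $d^{(1)}$ gives $\|(\nabla_k\bar G)_k\|\le C/\sqrt N$. These matrices therefore have norm at most $C\beta^2$, with or without the entries $k=i$, and (14) applies.

Finally $f_iZ_i=f_i-2f_in_i$, and $\mathcal N_A$ is negligible. So, up to a negligible error,
$$
\Big\langle\bar G\sum_iF_iS_i\Big\rangle=-4i\Omega\,\Big\langle\bar G\sum_i\chi_A(h_i)\Big\rangle .
$$
Substituting this in (18) proves the proposition. ∎

### A.4. Proof of the bound (7)

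Put $c_k=1(\sigma_k=-1)$. For any function $f$,
$$
\mathcal G[f]=\sum_kc_k\nabla_kf,\qquad\mathcal G[fS_iS_j]=\Big(-2f+\sum_kc_k\nabla_kf\Big)S_iS_j .
$$
The matrix $(\nabla_kg_l^2)_{lk}$ is of the type $d^{(1)}$ above, so it has norm at most $C_\beta$. Hence
$$
\mathcal G[D]=-D+2\|\hat K\|\sum_{lk}c_lc_k\nabla_kg_l^2
$$
has norm at most $C_\beta N$.

The operator $\mathcal C$ is a sum of two operators of the form $\sum\hat K_{ij}\varphi(h_i)\phi(h_j)S_iS_j$, with $\varphi,\phi$ as in Lemma 5. Expand $\sum_kc_k\nabla_k[\varphi(h_i)\phi(h_j)]$ as in (17). By (14), the resulting families $u,v,z$ have norm at most $C_\beta\sqrt N$ in every state $\tau$. Lemma 5 with $\mathcal N_A,\mathcal N_B\le N$ then gives $|\operatorname{Tr}\tau\mathcal G[\mathcal C]|\le C_\beta N$. Since $\mathcal G[W]$ is Hermitian, (7) follows. ∎

### A.5. Proof of Lemma 4

Dilate the measurement by the isometry $V=\sum_x\sqrt{M_x}\otimes|x\rangle$. Let $P_k=VV^\dagger$ on the $k$th dilated site, and let $f$ act diagonally on the outcome registers. The hypothesis says that $f$ has nonnegative expectation in every state supported in the range of $\prod_kP_k$.

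For a unit vector $\psi$ and $t\ge0$, put $\Psi=V^{\otimes N}\psi$, and let $\Psi_t$ be the normalization of $e^{-tf/2}\Psi$. Let $f_k$ be the maximum of $f$ over the $k$th outcome. It acts trivially on site $k$, and $0\le f_k-f\le L$. Since $(1-P_k)e^{-tf_k/2}\Psi=0$,
$$
\|(1-P_k)\Psi_t\|=\big\|(1-P_k)\big(1-e^{-t(f_k-f)/2}\big)\Psi_t\big\|\le tL/2 .
$$

Starting from $\Psi_t$, apply the following channel to each site in turn: measure $P_k$, and on failure replace the site by a fixed state in the range of $P_k$. The failure probability $\epsilon_k\le t^2L^2/4$ is unaffected by the channels on other sites.

The $k$th channel changes the state by at most $2\sqrt{\epsilon_k}+\epsilon_k\le3\sqrt{\epsilon_k}$ in trace norm, and it preserves the expectation of $f_k$. It therefore changes the expectation of $f$ by at most $3tL^2/2$. The final expectation is nonnegative, so
$$
\frac d{dt}\ln\langle\Psi,e^{-tf}\Psi\rangle=-\langle\Psi_t,f\Psi_t\rangle\le\frac32tL^2N .
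$$
Thus $\langle\Psi,e^{-tf}\Psi\rangle\le e^{3t^2L^2N/4}$. Markov's inequality with $t=2\delta/3L^2$ gives the claimed bound for every $\psi$. ∎

## Appendix B. Analysis of the Hebbian network

### B.1. Proof of Lemma 1

We use the standard Hoeffding, Bernstein and net estimates [25].

**Property 1.** The entrywise bound follows from Hoeffding's inequality and a union bound. Let $H$ have zero diagonal and off-diagonal entries
$$
H_{kl}=w_{kl}^2-\frac p{N^2}=\frac2{N^2}\sum_{\mu<\mu'}\xi_k^\mu\xi_k^{\mu'}\xi_l^\mu\xi_l^{\mu'} .
$$
In $\mathbb E\operatorname{Tr}H^4$, a term with four distinct sites equals $16\binom p2N^{-8}$. There are $O(N^3)$ other terms, each at most $\mathbb EH_{12}^4=O(N^{-4})$. So $\mathbb E\operatorname{Tr}H^4=O(1/N)$, and $\|H\|\le N^{-1/8}$ with probability tending to one. Take $\kappa_N=N^{-1/8}+|p/N-\alpha|+p/N^2$.

**Property 2.** For a unit vector $x$ we have $x\cdot wx=N^{-1}\sum_\mu[(\xi^\mu\cdot x)^2-1]$. Bernstein's inequality gives, with an absolute constant $c$,
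$$
\mathbb P(|x\cdot wx|>t)\le2\exp\big(-cN\min\{t,\ t^2/(1+\alpha)\}\big).
$$
There are at most $(e/s)^{sN}$ sets of size $sN$, and the unit sphere of each has a $1/4$-net with at most $9^{sN}$ points. Take $t=\frac12C_0\sqrt{s\ln(e/s)}$ with $C_0$ large. The total failure probability is at most $2\sum_{m=1}^N(m/eN)^m$, which tends to zero.

**Property 3.** Let $n=\lfloor\nu N/200\rfloor$. Fix $\sigma$ and a set of $2n$ sites, and pair these sites consecutively. There are at most $4^N$ such choices. Put $\eta_k^\mu=\sigma_k\xi_k^\mu$ and $m_\mu=N^{-1}\sum_k\eta_k^\mu$. Then
$$
\sigma_kh_k-\sigma_lh_l=\sum_\mu(\eta_k^\mu-\eta_l^\mu)\,m_\mu. \tag{19}
$$

The $m_\mu$ are independent, and $\mathbb P(|m_\mu|<b/\sqrt N)\le Cb$ for fixed $b$ and large $N$. Choose $b=b(\alpha)$ small. The probability that more than $p/8$ of them are this small is then at most $2^p(Cb)^{p/8}\le8^{-N}$. By the entrywise bound of Property 1, we may also assume that $\eta_k$ and $\eta_l$ differ in at least $3p/8$ coordinates for each chosen pair $(k,l)$.

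Condition on all unordered pairs $\{\eta_k^\mu,\eta_l^\mu\}$ for the chosen $(k,l)$, and on the entries at the other sites. This fixes the $m_\mu$ and the coordinates in which each pair differs. The $n$ differences (19) become independent sums of random signs. Each has at least $p/4$ coefficients of modulus at least $2b/\sqrt N$.

By the Erdős–Littlewood–Offord inequality [26], a sum of $m$ independent signs with coefficients of modulus at least $a$ lies in a given interval of length $\ell$ with probability at most $C(1+\ell/a)/\sqrt m$. For large $N$, all $n$ differences therefore lie in $[-\varepsilon,\varepsilon]$ with probability at most $(C(\alpha)\varepsilon/b)^n$. This is at most $8^{-N}$ when $\varepsilon$ is small. A union bound over the $4^N$ choices completes the proof. ∎

### B.2. Proof of Proposition 2

Assume $\alpha\le1$. By Bernstein's inequality, with probability tending to one,
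$$
\sum_{\mu'\ne\mu}(\xi^\mu\cdot\xi^{\mu'}/N)^2\le2\alpha\qquad\text{for all }\mu .
$$
The pattern matrix has squared norm at most $C_0N+p$. Hence $\|w\xi^\mu-\xi^\mu\|\le C_1\sqrt{\alpha N}$ with an absolute constant $C_1$.

Conjugating by suitable $X_k$, we may assume that $\xi^\mu=\mathbf 1$. Write $\sigma=\mathbf 1-2u$, where $u$ is the indicator of $dN$ sites. Then
$$
e:=\frac{\mathcal E(\sigma)-\mathcal E(\mathbf 1)}N=\frac2N(u\cdot w\mathbf 1-u\cdot wu),\qquad
\sum_k(\sigma_kh_k)_-\ge u\cdot w\mathbf 1-2u\cdot wu,
$$
where $x_\pm=\max(\pm x,0)$.

By Property 2, we can choose $d_0$ so that $|u\cdot wu|\le dN/10$ whenever $d\le d_0$. Then choose $\alpha_0$ so that $C_1\sqrt{\alpha_0d}\le d/10+d_0/100$ for all $d$. For $d\le d_0$ we obtain
$$
|e-2d|\le0.4\,d+d_0/50,\qquad\sum_k(\sigma_kh_k)_-\ge(0.7\,d-d_0/100)N. \tag{20}
$$

Define $f=\exp(N\min\{e,3d_0/2\})$ for $d<d_0$, and $f=e^{3d_0N/2}$ otherwise. By (20), $f$ already takes its maximal value when $d\ge0.96\,d_0$. Consequently, a flip that lowers the energy never increases $f$.

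In (10), let $\sigma$ be the higher-energy member of $\{\sigma,\sigma^k\}$, and use
$$
2|\Omega|q_k\le\tfrac14(\pi r_k)(\sigma)+4\Omega^2(\pi r_k)(\sigma^k).
$$
This gives $\operatorname{Tr}\tau\mathcal L[f]\le\operatorname{Tr}\tau g$ for every state $\tau$, where
$$
g=\sum_kr_k\Big[-\frac14(\nabla_kf)_-+\Big(\frac12+4\Omega^2\Big)(\nabla_kf)_+\Big].
$$

Where $f$ is maximal, $g\le0$. Elsewhere we use $\nabla_k\mathcal E=2\sigma_kh_k$ together with the inequalities
$$
e^{\beta x}(1-e^{-2x})\ge2x,\qquad e^{-\beta x}(e^{2x}-1)\le C/\beta\qquad(x\ge0,\ \beta\ge4).
$$
They give
$$
g\le f\Big[-\frac12\sum_k(\sigma_kh_k)_-+\frac{CN}\beta\Big].
$$
If $e\ge d_0/2$, then (20) gives $d\ge d_0/5$, and the bracket is negative for $\beta\ge\beta_1(\Omega)$. Thus $g\le CNe^{d_0N/2}$ everywhere.

By (20), $f\le e^{d_0N/2}$ on the support of the initial state. The expectation of $f$ at time $t$ is therefore at most $(1+CNt)e^{d_0N/2}$, and Markov's inequality proves the proposition. ∎
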